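# Minimax estimation of heavy tails in a location-dispersion regression model with peaks

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the model $Y=a(x)+b(x)Z$ with an evenly spread deterministic design in $[0,1]^d$. The noise has a bounded density, some finite moment, and a right tail in a Hall class with tail-index $\gamma$ and second-order parameter $-r$. The functions $a$ and $b$ have smoothness $s$ in the empirical $L^p$ norm, so they may have high and narrow peaks, and $b$ is bounded from below. We find the minimax rate for estimating $\gamma$. The rate of an iid sample is attainable if and only if $d(1+r-\gamma p)\le sp(1+2r)$. For surfaces of bounded total variation on a planar grid, this condition reads $\gamma\ge1/2$. When it fails there are three slower regimes, and in one of them adapting to both $s$ and $r$ costs a power of $n$. We also find the minimax rate, in median relative error, for conditional quantiles of level $O(1/n)$ within a range of consistent extrapolation.

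**MSC2020 subject classifications:** Primary 62G32; secondary 62C20, 62G08.

**Keywords and phrases:** Minimax lower bound, tail-index, extreme conditional quantile, total variation, Besov class.

## 1. Introduction

Extreme observations are scarce, and a covariate makes them scarcer if the tail has to be estimated locally. The location-dispersion model $Y=a(x)+b(x)Z$, see [16], avoids localization, since every observation carries information on the same variable $Z$. Ahmad, Deme, Diop, Girard and Usseglio-Carleve [1] used this for heavy-tailed $Z$, a fixed design, and twice continuously differentiable $a$ and $b$. They showed that the Hill estimator computed on residuals can converge as fast as on an iid sample, under a restriction linking the dimension to the second-order parameter.

In the tsunami application of [1], both fitted surfaces have a peak near the epicenter. Peaks are a particular difficulty in a study of extremes, because a large response may be due either to the noise or to the site. We ask how far the smoothness assumption can be weakened, towards total variation, Sobolev or Besov classes, before the iid rate is lost for every estimator.

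Earlier results do not answer this question. For iid data, the optimal rate is due to [11, 6], and adaptation to the second-order parameter costs only a power of $\log\log n$ [4, 3]. The results of [10, 12] on residuals and approximate observations are sufficient conditions, based on a uniform control of the approximation errors. No such control is possible here. The proportional tails model [7] has a bounded scedasis function. Stronger heterogeneity is allowed in [8], but the target there is the index of the average distribution, to which peaks contribute. The trimmed Hill estimator [2] keeps the iid rate when a negligible fraction of the top order statistics is corrupted. We know of no earlier lower bound showing that the smoothness of $a$ and $b$ limits the estimation of a positive tail-index.

We determine the minimax rate over discrete Besov balls, for all $s>0$, $1\le p<\infty$ and $d\ge1$, under the assumptions of Section 4. It is the root of a single equation, (2.4) below. The lower bound rests on an example in which Pareto noise with a peaked dispersion function cannot be told from an iid sample with another tail-index. The idea of hiding a random regression function in the noise was used for variance estimation in [17]. There the perturbation is small and present everywhere, whereas here it must be rare and large. The matching estimator of $\gamma$ does not estimate $a$ or $b$. All results concern rates; we do not obtain limit distributions or sharp constants.

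Section 2 describes the model and the rate, and Section 3 the estimators. The results are stated in Section 4 and illustrated in Section 5. The Appendix contains the proofs.

## 2. Location-dispersion regression model with peaks

We observe
$$Y_i=a(x_i)+b(x_i)Z_i,\qquad i=1,\dots,n,\tag{2.1}$$
where the $x_i\in[0,1]^d$ are deterministic and distinct, and the $Z_i$ are iid with survival function $\bar F_Z$. Let $q_Z(\alpha)=\inf\{z:\bar F_Z(z)\le\alpha\}$. As in [1], the model is identified by
$$q_Z(1/2)=0,\qquad q_Z(1/4)-q_Z(3/4)=1.\tag{2.2}$$
The conditional quantiles are $q_Y(\alpha\mid x)=a(x)+b(x)q_Z(\alpha)$.

Fix $s>0$ and $p\in[1,\infty)$. Let $\mathcal Q_N$ be the partition of $[0,1]^d$ into $N^d$ equal cubes. Let $\mathcal P_N$ be the space of functions that are polynomials of total degree less than $s$ on each cube. Writing $\|g\|_{n,p}^p=n^{-1}\sum_i|g(x_i)|^p$, we say that $g\in\mathcal B_n(s,p,L)$ if
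$$\|g\|_{n,p}\le L\quad\text{and}\quad\min_{P\in\mathcal P_N}\|g-P\|_{n,p}\le LN^{-s}\ \text{ for }1\le N\le n^{1/d}.\tag{2.3}$$
This is the discrete version of a ball of $B^s_{p,\infty}$. The norm is empirical because, when $sp<d$, the continuous norm does not control values at the design points.

Let $\gamma>0$ be the tail-index of $Z$ and $\rho=-r<0$ its second-order parameter. The iid rate is $\varepsilon_n^*=n^{-r/(1+2r)}$. Define $\varepsilon_n(\gamma)$ as the unique root $\varepsilon>\varepsilon_n^*$ of
$$\varepsilon\int_{1/(n\varepsilon^2)}^{\varepsilon^{1/r}}t^{-\gamma p}\,dt=\eta_n,\qquad\eta_n:=n^{-sp/d}.\tag{2.4}$$

To interpret this equation, consider changing the tail-index by $\varepsilon$. At exceedance probabilities $t>\varepsilon^{1/r}$, the second-order term absorbs the change. At $t<1/(n\varepsilon^2)$, sampling error hides it. In between, it must be imitated by a proportion $\varepsilon\,dt$ of peaks of height $t^{-\gamma}$. The left side of (2.4) is the cost of these peaks, and $\eta_n$ is the order of what (2.3) allows.

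For fixed $\gamma$, Lemma A.1 shows that $\varepsilon_n(\gamma)\asymp\varepsilon_n^*$ if
$$d(1+r-\gamma p)\le sp(1+2r).\tag{2.5}$$
If (2.5) fails, then $\varepsilon_n(\gamma)$ is larger by a power of $n$. With $\sigma=sp/d$,
$$\varepsilon_n(\gamma)\asymp\begin{cases}n^{-\sigma r/(1+r-\gamma p)}&\text{if }\gamma p<1,\\ n^{-\sigma}/\log n&\text{if }\gamma p=1,\\ n^{-(\sigma+\gamma p-1)/(2\gamma p-1)}&\text{if }\gamma p>1.\end{cases}\tag{2.6}$$

## 3. Inference

The estimators use $s$, $p$, $r$, an interval $[\gamma_-,\gamma_+]$ containing $\gamma$, and three constants $K,T,T'$ specified in (A.1).

### 3.1. Screening of the design points

Let $N_1=\lfloor n^{1/d}/K\rfloor$ and call the cubes of $\mathcal Q_{N_1}$ *blocks*. In each block, fix one design point, called the *target*. The other design points are *guards*. Let $I_n$ be the set of indices of the $m_n=N_1^d$ targets.

For $i\in I_n$, put $W_i=1$ if $|Y_j|\le T$ at every guard of the same block, and $W_i=0$ otherwise. Define
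$$\hat S_n(y)=\frac1{m_n}\sum_{i\in I_n}W_i\mathbf 1\{Y_i>y\}.$$
A high peak that covers a whole block is unlikely to pass this screen. Narrower peaks are controlled by (2.3).

### 3.2. Estimation of the conditional tail-index

The unknown locations add terms $y^{-1/\gamma-j}$, $j\ge1$, to the mean of $\hat S_n(y)$. We remove them with an annihilating polynomial, as in Prony's method. Let $J=\lceil r/\gamma_-\rceil$ and write
$$\prod_{j=0}^J(X-2^{-j}\theta)=\sum_{l=0}^{J+1}\psi_l(\theta)X^l.$$
Given $u\ge1$, take the smallest real root of $\theta\mapsto\sum_l\psi_l(\theta)\hat S_n(2^lu)$. Let $\hat\theta$ be its projection on $[2^{-1/\gamma_-},2^{-1/\gamma_+}]$, and set $\hat\gamma(u)=-1/\log_2\hat\theta$. If there is no smallest real root, set $\hat\gamma(u)=\gamma_-$.

A pilot estimate selects the thresholds. Let $\tau=\gamma_-\min(1,s/d)/2$. Let $\check\gamma$ be the point nearest to $\hat\gamma(n^\tau)$ in the grid $\{\gamma_-+j/(2\log n):j\ge0\}\cap[\gamma_-,\gamma_+]$. Put
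$$\check\varepsilon=\varepsilon_n(\check\gamma),\qquad t_j=2^{-j}\check\varepsilon^{1/r},\qquad u_j=t_j^{-\check\gamma}.$$
With sums over those $j\ge0$ for which $t_j\ge1/(n\check\varepsilon^2)$, the estimator is
$$\hat\gamma_n=\sum_jt_j^{1-\check\gamma p}\,\hat\gamma(u_j)\Big/\sum_jt_j^{1-\check\gamma p}.\tag{3.1}$$
The averaging produces the logarithmic gain in (2.6).

### 3.3. Estimation of extreme conditional quantiles

Let $N_2=\lceil n^{1/(2s+d)}\rceil$ and call the cubes of $\mathcal Q_{N_2}$ *windows*. In each window $Q$ we apply local polynomial quantile regression [5] to the guards. For $\mu\in\{1/4,1/2,3/4\}$, let $\hat P_\mu$ minimize
$$\sum_{\text{guards }x_j\in Q}(Y_j-P(x_j))\big(\mathbf 1\{Y_j>P(x_j)\}-\mu\big)$$
over polynomials of degree less than $s$. On $Q$, set $\hat a_n=\hat P_{1/2}$ and $\hat b_n=\max(\hat P_{1/4}-\hat P_{3/4},1/L)$.

Write $\|P\|_Q=\sup_Q|P|$. The window is *retained* if $\max_\mu\|\hat P_\mu\|_Q\le T'$. For $i\in I_n$, let $W_i'=W_i$ if the window of $x_i$ is retained, and $W_i'=0$ otherwise. With the residuals $\hat Z_i=(Y_i-\hat a_n(x_i))/\hat b_n(x_i)$ and the convention $0/0=0$, put
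$$\hat\pi_n=\sum_{i\in I_n}W_i'\mathbf 1\{\hat Z_i>u_0\}\Big/\sum_{i\in I_n}W_i'.$$
Following [1], we combine the fits with the extrapolation of [18]:
$$\tilde q_{n,Y}(\alpha_n\mid x)=\hat a_n(x)+\hat b_n(x)\,\hat q_{n,Z}(\alpha_n),\qquad\hat q_{n,Z}(\alpha_n)=u_0(\hat\pi_n/\alpha_n)^{\hat\gamma_n}.\tag{3.2}$$

## 4. Main results

Fix $d,s,p,r$, as well as $0<\gamma_-<\gamma_+$, $L\ge2$, $D\ge1$ and $c_\Pi>0$. The first assumption follows, for large $n$, from the design condition of [1].

**(H.1)** There is a partition of $[0,1]^d$ into cells $\Pi_i\ni x_i$ with Lebesgue measure in $[1/(2n),2/n]$ and diameter at most $c_\Pi n^{-1/d}$.

The second replaces differentiability.

**(H.2)** $a,b\in\mathcal B_n(s,p,L)$, and $b(x_i)\ge1/L$ for all $i$.

The last two concern the body and the tail of the noise.

**(H.3)** $Z$ satisfies (2.2) and has a density $f_Z\le D$. One has $f_Z\ge1/D$ within distance $1/D$ of each of the three quartiles, and $\mathbb P(|Z|>z)\le Dz^{-1/D}$ for $z\ge1$.

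**(H.4)** For some $\gamma\in[\gamma_-,\gamma_+]$ and $c_Z\in[1/D,D]$,
$$|\bar F_Z(z)-c_Zz^{-1/\gamma}|\le Dz^{-(1+r)/\gamma},\qquad z\ge1.$$

Let $\mathcal M_n$ be the set of triples $(a,b,F_Z)$ satisfying **(H.2)**–**(H.4)**. We say that $X_n=O_{\mathbb P}(v_n)$ *uniformly* if $\limsup_n\sup_{\mathcal M_n}\mathbb P(|X_n|>Mv_n)\to0$ as $M\to\infty$.

**Theorem 4.1.** *Under* **(H.1)**, *$\hat\gamma_n-\gamma=O_{\mathbb P}(\varepsilon_n(\gamma))$ uniformly.*

The lower bound holds near every value of the tail-index. Fix $\gamma_0\in(\gamma_-,\gamma_+)$, and let $\mathcal M_n(\gamma_0)$ be the part of $\mathcal M_n$ where $|\gamma-\gamma_0|\le1/\log n$. On this set $\varepsilon_n(\gamma)\asymp\varepsilon_n(\gamma_0)$. We single out three of its subsets:

- $\mathcal I_n$, where $a=0$ and $b$ is constant, so that the data are iid;
- $\mathcal E_n$, where $a=0$ and $\bar F_Z(z)=c_Zz^{-1/\gamma}$ exactly for $z\ge1$;
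- $\mathcal H_n$, where $b=1$.

**Theorem 4.2.** *Assume* **(H.1)** *and $D\ge D_0$, where $D_0$ depends only on $\gamma_0$ and $r$. There is $c>0$ such that the following holds for large $n$ and every estimator $\tilde\gamma$.*

*(i) One has*
$$\sup_{\mathcal I_n\cup\mathcal E_n}\mathbb P\big(|\tilde\gamma-\gamma|\ge c\,\varepsilon_n(\gamma_0)\big)\ge1/3.$$

*(ii) If $\gamma_0p<1$ and (2.5) fails at $\gamma_0$, the same bound holds with the supremum over $\mathcal H_n$.*

Thus $\varepsilon_n(\gamma)$ is the minimax rate, and (2.5) is necessary and sufficient for the iid rate. By (ii), the loss in the regime $\gamma p<1$ occurs even under known homoscedasticity.

For comparison, [1] obtains the iid rate, up to logarithms, for $C^2$ functions when $r\le\min\{2/d,1/(d-2)_+\}$. A bounded set of $C^2$ satisfies (2.3) with $s=2$ and any $p$, and (2.5) always holds for large $p$. That restriction is therefore not needed for the rate, whereas (2.5) cannot be removed.

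Each of the two submodels in (i) has only one of the two difficulties. This rules out adaptation.

**Corollary 4.1.** *In the setting of Theorem 4.2(ii), let $s'>s$ and $r'>r$. Let $\mathcal M_n^{(1)},\varepsilon_n^{(1)}$ be the class and the rate for $(s',r)$, and $\mathcal M_n^{(2)},\varepsilon_n^{(2)}$ those for $(s,r')$. There is $c>0$ such that, for large $n$ and every estimator $\tilde\gamma$,*
$$\max_{k=1,2}\ \sup_{\mathcal M_n^{(k)}}\mathbb P\big(|\tilde\gamma-\gamma|\ge n^c\varepsilon_n^{(k)}(\gamma)\big)\ge1/3.$$

We now turn to quantiles. When $sp<d$, changing $b$ by a constant at one design point has a negligible cost in (2.3), so no estimator is uniformly consistent at a given site. We use instead the median over the design, which is also the criterion of the simulations in [1]. Let $\mathcal L_n(\tilde q)$ be the $(\lfloor n/2\rfloor+1)$th smallest of the numbers
$$\left|\frac{\tilde q(x_i)}{q_Y(\alpha_n\mid x_i)}-1\right|,\qquad i=1,\dots,n,$$
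a zero denominator giving $+\infty$. Put
$$\zeta_n=n^{-s/(2s+d)},\qquad v_n(\gamma)=\zeta_n+\varepsilon_n(\gamma)\log(1/\alpha_n).$$

**Theorem 4.3.** *Assume* **(H.1)**, *$n\alpha_n=O(1)$ and $\varepsilon_n(\gamma_-)\log\alpha_n\to0$.*

*(i) The estimator (3.2) satisfies $\mathcal L_n(\tilde q_{n,Y})=O_{\mathbb P}(v_n(\gamma))$ uniformly.*

*(ii) If $D\ge D_0$, there is $c>0$ such that, for large $n$ and every estimator $\tilde q$,*
$$\sup_{\mathcal M_n(\gamma_0)}\mathbb P\big(\mathcal L_n(\tilde q)\ge c\,v_n(\gamma_0)\big)\ge1/3.$$

## 5. Illustration on examples

On a regular grid with $n=M^d$ points, consider the total variation
$$\mathrm{TV}(g)=M^{1-d}\sum_{i\sim j}|g(x_i)-g(x_j)|,$$
where the sum is over pairs of neighbours, see [13]. Replacing $g$ by its average on each cube of $\mathcal Q_N$, one coordinate at a time, gives an error at most $2\,\mathrm{TV}(g)/N$ in $\|\cdot\|_{n,1}$. Conversely, for $s=p=1$, the functions used in our lower bounds have total variation at most $2d$. The theorems therefore apply, with $s=p=1$, to the balls $\{\|g\|_{n,1}+\mathrm{TV}(g)\le L'\}$ with $L'\ge2d+2$.

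For $d=1$, condition (2.5) always holds. For $d=2$, it reduces to $\gamma\ge1/2$, whatever $r$. So in the plane the iid rate is lost exactly when the right tail of the noise has a finite second moment.

Take for instance $\gamma=1/4$, the value estimated from the tsunami data in [1], and $r=1/2$. These are also the parameters of the Student $t_4$ distribution. Both $\varepsilon_n^*$ and $\zeta_n$ equal $n^{-1/4}$. Yet the minimax rate is $n^{-1/5}$ for $\gamma$, and $n^{-1/5}\log n$ for the quantile of level $1/n$. The joint problem is thus harder than both the smoothing problem and the iid tail problem. Table 1 gives further cases.

**Table 1.** *Minimax rates for the tail-index.*

| Class | Noise | iid rate | Minimax rate |
|---|---|---|---|
| TV, $d=2$ | $\gamma<1/2$ | $n^{-r/(1+2r)}$ | $n^{-r/(2+2r-2\gamma)}$ |
| TV, $d=3$ | $r=2$, $\gamma<1$ | $n^{-2/5}$ | $n^{-2/(9-3\gamma)}$ |
| TV, $d=3$ | $r=2$, $\gamma=1$ | $n^{-2/5}$ | $n^{-1/3}/\log n$ |
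| TV, $d=3$ | $r=2$, $1<\gamma<4/3$ | $n^{-2/5}$ | $n^{-(3\gamma-2)/(6\gamma-3)}$ |
| TV, $d=3$ | $r=2$, $\gamma\ge4/3$ | $n^{-2/5}$ | $n^{-2/5}$ |
| $s=p=2$ | $r=1/2$, $\gamma=1/4$ | $n^{-1/4}$ | $n^{-\min(1/4,\,2/d)}$ |

## Appendix A: Proofs

Paragraph A.1 contains lemmas on the rate, the design and the screen. Paragraph A.2 contains the risk bounds and the two examples. The theorems are deduced in Paragraph A.3.

Throughout, $n$ is large. The letters $c,C$ denote positive constants that depend only on the constants fixed in Section 4, and on $\gamma_0$ in the lower bounds. We write
$$\xi=1/\gamma,\qquad\nu=r\xi,\qquad\kappa=\xi+\nu,\qquad\kappa_+=(1+r)/\gamma_-,$$
and $a_i=a(x_i)$, $b_i=b(x_i)$, $g_i=|a_i|+b_i$.

### A.1. Auxiliary lemmas

**Lemma A.1.** *(i) $\varepsilon_n(\gamma)\le\varepsilon_n(\gamma_-)\le Cn^{-c}$.*

*(ii) If $|\gamma'-\gamma|\le1/\log n$, then $\varepsilon_n(\gamma')\le e^p\varepsilon_n(\gamma)$.*

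*(iii) For fixed $\gamma$, $\varepsilon_n(\gamma)\asymp\varepsilon_n^*$ under (2.5), and (2.6) holds otherwise.*

*Proof.* Let $\Phi_\gamma(\varepsilon)$ be the left side of (2.4). It vanishes at $\varepsilon_n^*$, and $\Phi_\gamma(\varepsilon)/\varepsilon$ is increasing. The ratio of the limits of integration is $(\varepsilon/\varepsilon_n^*)^{2+1/r}$, and both limits lie in $[1/n,1]$ when $\varepsilon\le1$.

Hence $\Phi_\gamma(\varepsilon)\ge\Phi_{\gamma_-}(\varepsilon)$ for $\varepsilon\le 1$, and the latter is at least $\varepsilon^{1+1/r}/2$ on $[2\varepsilon_n^*,1]$. This gives (i). Next, $\Phi_{\gamma'}(e^p\varepsilon)\ge e^p\Phi_{\gamma'}(\varepsilon)\ge\Phi_\gamma(\varepsilon)$ for $\varepsilon\le1$, which gives (ii).

For $\varepsilon\ge2\varepsilon_n^*$, the order of $\Phi_\gamma(\varepsilon)$ is
$$\varepsilon^{1+(1-\gamma p)/r},\qquad\varepsilon\log(\varepsilon/\varepsilon_n^*),\qquad\varepsilon(n\varepsilon^2)^{\gamma p-1},$$
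according as $\gamma p<1$, $\gamma p=1$ or $\gamma p>1$. In all cases $\Phi_\gamma(2\varepsilon_n^*)\asymp n^{-(1+r-\gamma p)/(1+2r)}$. Under (2.5) this is at least $c\eta_n$, so $\varepsilon_n(\gamma)=O(\varepsilon_n^*)$. Otherwise it is $o(\eta_n)$, and solving (2.4) gives (2.6). □

The next lemma says that a polynomial cannot be small at many design points.

**Lemma A.2.** *There are $K_0\ge1$ and $c_0\in(0,1]$ with the following property. If $N\le n^{1/d}/K_0$ and $Q\in\mathcal Q_N$, the number $n_Q$ of design points in $Q$ lies in $[nN^{-d}/4,\,4nN^{-d}]$. Moreover, each polynomial $P$ of degree less than $s$ satisfies $|P(x_i)|\ge c_0\|P\|_Q$ for at least $9n_Q/10$ of these points.*

*Proof.* Rescale $Q$ to the unit cube. The cells then have diameter at most $c_\Pi/K_0$. The union of the cells of the design points of $Q$ lies between the concentric cubes of sides $1\pm2c_\Pi/K_0$. Comparing volumes gives the bounds on $n_Q$ for large $K_0$.

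The polynomials with $\|P\|_Q=1$ form a compact set, and each has a zero set of measure zero. We can therefore choose $c_0$ so that $\{x\in[-1,2]^d:|P(x)|\le2c_0\}$ has measure at most $1/80$ for all of them. They are also uniformly Lipschitz on $[-1,2]^d$. For large $K_0$, this set thus contains the cell of every $x_i\in Q$ with $|P(x_i)|<c_0$. There are at most $2nN^{-d}/80\le n_Q/10$ such points. □

We now fix the constants of Section 3:
$$K^d=\max(K_0^d,\,80,\,20D\kappa_+),\qquad T=4L(2K)^d,\qquad T'=18T/c_0.\tag{A.1}$$
Each block contains between $K^d/4$ and $4(2K)^d$ design points, and $n/m_n\le(2K)^d$. We write $\langle\cdot\rangle$ for the average over $i\in I_n$, and $w_i=\mathbb EW_i$.

Let $a^\circ,b^\circ\in\mathcal P_{N_1}$ attain the minimum in (2.3). For $i\in I_n$, let $\Delta_i$ be the maximum of $|a-a^\circ|+|b-b^\circ|$ over the design points of the block of $x_i$. Then
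$$\langle\Delta^p\rangle\le C\eta_n.\tag{A.2}$$

**Lemma A.3.** *(i) For all $i\in I_n$, $k\in[0,\kappa_+]$ and $u\ge1$,*
$$w_i^{1/2}(g_i\wedge u)^k\le C\{1+(\Delta_i\wedge u)^k\}.$$

*(ii) At least half of the targets satisfy $g_i\le T$ and $w_i\ge c$.*

*Proof.* (i) We first check that, at every design point,
$$\mathbb P(|Y_j|\le T)\le Cg_j^{-1/(2D)}.\tag{A.3}$$
We may suppose that $g_j$ is large. If $b_j\ge g_j^{1/2}$, the probability is at most $2TD/b_j$. Otherwise $|Y_j|\le T$ implies $|Z_j|\ge g_j^{1/2}/2$, and the tail bound in **(H.3)** applies.

The claim is trivial if $g_i\le\max(1,8\Delta_i/c_0)$. Otherwise, one of $a^\circ,b^\circ$ has supremum norm at least $g_i/2-\Delta_i\ge g_i/4$ on the block. By Lemma A.2, at least $9K^d/40-1\ge K^d/5\ge4D\kappa_+$ guards then satisfy
$$g_j\ge c_0g_i/4-\Delta_i\ge c_0g_i/8.$$
Independence and (A.3) give $w_i\le Cg_i^{-2\kappa_+}$, which proves (i).

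(ii) The average over the blocks of $\max_jg_j$ is at most $2Ln/m_n\le T/2$. So this maximum is at most $T$ in at least half of the blocks. By (2.2), $\mathbb P(|Z|\le1)\ge1/2$, so $w_i\ge2^{-4(2K)^d}$ in those blocks. □

### A.2. Preliminary results

We begin with the risk at a fixed threshold.

**Proposition A.1.** *Let $R(u)=u^{-\nu}\langle(\Delta\wedge u)^\kappa\rangle$. For all $u\ge1$,*
$$\mathbb E|\hat\gamma(u)-\gamma|\le C\big\{u^{-\nu}+R(u)+(u^\xi/n)^{1/2}\big\}.$$

*Proof.* Put $\varrho=u^{-\nu}+R(u)$. The estimator is bounded, so we may assume that $\varrho$ is below a small constant. In particular $u\ge2T$. Lemma A.3(i) gives
$$u^{-\nu}\langle w(g\wedge u)^\kappa\rangle\le C\varrho.\tag{A.4}$$

Let $y\in[u,2^{J+1}u]$. If $g_i\le u/2$, then **(H.4)**, Taylor's formula and $J+1\ge\nu$ yield
$$\mathbb P(Y_i>y)=c_Z(b_i/y)^\xi\sum_{j=0}^J\binom{-\xi}{j}(-a_i/y)^j+O\big((g_i/u)^\kappa\big).$$
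If $g_i>u/2$, bound the probability by $1\le C((g_i\wedge u)/u)^\kappa$.

Set $V_l=u^\xi\hat S_n(2^lu)$ for $0\le l\le J+1$, and $\theta_0=2^{-\xi}$. Since $W_i$ and $Y_i$ are independent, (A.4) shows that
$$\mathbb EV_l=\sum_{j=0}^J\beta_j(2^{-j}\theta_0)^l+O(\varrho),\qquad\beta_j=c_Z\binom{-\xi}{j}\big\langle wb^\xi(-a/u)^j\mathbf 1\{g\le u/2\}\big\rangle.$$
By Lemma A.3(ii), $\beta_0\ge c$. For $x\in[0,1]$, $j\ge1$ and $h>0$, one has $x^j\le h+(x/h)^\nu$. Apply this with $x=g_i/u$ and $h=\varrho^{1/(1+\nu)}$. Together with (A.4), it gives
$$|\beta_j|/\beta_0\le C\varrho^{1/(1+\nu)},\qquad j\ge1.$$

For $v\in\mathbb R^{J+2}$, consider the polynomial $\theta\mapsto\sum_l\psi_l(\theta)v_l$, of degree at most $J+1$. At $v^0=(\theta_0^l)_l$ it equals $\prod_j(\theta_0-2^{-j}\theta)$, with simple roots $\theta_0,2\theta_0,\dots,2^J\theta_0$. By the implicit function theorem, the roots remain real and separated, and are Lipschitz in $v$, on a ball around $v^0$. The radius and the constants can be chosen uniformly in $\gamma$.

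The vector $v^*$ with coordinates $\sum_j(\beta_j/\beta_0)(2^{-j}\theta_0)^l$ lies within half of this radius, since $\varrho$ is small. By the definition of $\psi_l$, $\theta_0$ is a root at $v^*$, and so it is the smallest one. It follows that
$$|\hat\gamma(u)-\gamma|\le C\|V/\beta_0-v^*\|.$$
This also holds when $V/\beta_0$ is outside the ball, by boundedness.

Finally, the summands of $\hat S_n$ are independent Bernoulli variables. Hence $\operatorname{var}V_l\le u^\xi\mathbb EV_l/m_n\le C\beta_0u^\xi/n$, and the result follows. □

We next study the local fits. A window $Q$ meets at most $(N_1/N_2+2)^d\le n_Q/10$ blocks, so at least $9/10$ of its design points are guards. The inequality of Lemma A.2 therefore holds for at least $8/9$ of these guards.

Let $a^*,b^*\in\mathcal P_{N_2}$ attain the minimum in (2.3). Put
$$e_i=|a_i-a^*(x_i)|+|b_i-b^*(x_i)|,\qquad\mathrm{err}_i=|\hat a_n(x_i)-a_i|+|\hat b_n(x_i)-b_i|.$$
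Let $\operatorname{ave}_Q$ denote the average over the guards of $Q$, and let $\bar e_Q,\bar b_Q,\bar g_Q$ be the corresponding averages of $e_j,b_j,g_j$. If $Q(i)$ is the window of $x_i$, then
$$\frac1n\sum_i(e_i+\bar e_{Q(i)})\le C\zeta_n,\qquad\frac1n\sum_i\bar g_{Q(i)}\le\frac{20L}9.\tag{A.5}$$
Define $E_Q=\bar e_Q+U_Q$, where
$$U_Q=\sup_{P,v}\Big|\operatorname{ave}_Q\,v(x_j)\big[\mathbf 1\{Y_j>P(x_j)\}-\mathbb P(Y_j>P(x_j))\big]\Big|.$$
The supremum is over polynomials $P,v$ of degree less than $s$ with $\|v\|_Q\le1$.

**Proposition A.2.** *Let $C_1=8D^2L/c_0^2$ and $c_1=1/(4C_1D)$.*

*(i) $\mathbb EU_Q^2\le C\zeta_n^2$.*

*(ii) If $E_Q\le c_1$, then $\mathrm{err}_i\le e_i+3C_1\bar b_QE_Q$ for all $x_i\in Q$.*

*(iii) If $Q$ is retained, then $1\wedge\mathrm{err}_i\le e_i+CE_Q$ for all $x_i\in Q$.*

*(iv) $\langle W'\rangle\ge c$ with probability tending to one, uniformly.*

*Proof.* (i) We use the following standard bound. For $M$ independent variables and a VC-subgraph class of functions bounded by one, the supremum of the absolute centered averages has second moment at most $C/M$, where $C$ depends only on the VC index. It follows from symmetrization and chaining [15, Sections 2.2, 2.3 and 2.6], and does not require identical distributions.

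The functions $(x,y)\mapsto v(x)\mathbf 1\{y>P(x)\}$ form such a class. Indeed, their subgraphs are fixed Boolean combinations of positivity sets of a finite-dimensional space. Here $M\asymp\zeta_n^{-2}$.

(ii) Let $P_\mu=a^*+q_Z(\mu)b^*$, $\|v\|_Q=1$ and $0<h\le\bar b_Q/D$. The averaged criterion is convex along $h\mapsto P_\mu+hv$, and has the subgradient
$$\operatorname{ave}_Q\,v(x_j)\big[\mu-\mathbf 1\{Y_j>(P_\mu+hv)(x_j)\}\big].$$
Since $|q_Z(\mu)|\le1$, $f_Z\le D$ and $b_j\ge1/L$, this is at least
$$\operatorname{ave}_Q\,v(x_j)\big[\mu-\bar F_Z(q_Z(\mu)+hv(x_j)/b_j)\big]-DLE_Q.$$
Every term of the last average is nonnegative. At least half of the guards have both $|v(x_j)|\ge c_0$ and $b_j\le4\bar b_Q$. By **(H.3)**, their terms are at least $c_0^2h/(4D\bar b_Q)$. The subgradient is thus positive, for every $v$, as soon as $h>C_1\bar b_QE_Q$. Convexity gives
$$\|\hat P_\mu-P_\mu\|_Q\le C_1\bar b_QE_Q\le\bar b_Q/4.\tag{A.6}$$
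This proves (ii), in view of (2.2).

(iii) We may assume $E_Q\le c_1$. By (A.6),
$$\bar b_Q\le\|b^*\|_Q+\bar e_Q\le2T'+\bar b_Q/2+1.$$
So $\bar b_Q\le C$, and (ii) applies.

(iv) By (A.5), at least $3/4$ of the targets lie in windows with $\bar g_Q\le5T$ and $\bar e_Q\le c_1/2$. In such a window, Lemma A.2 gives $\|a^*\|_Q+\|b^*\|_Q\le2(5T+1)/c_0$. By (A.6), the window is retained whenever $U_Q\le c_1/2$.

By Lemma A.3(ii), at least a quarter of all targets lie in such windows and have $w_i\ge c$. Apply Chebyshev's inequality to the sum of their $W_i$. The claim follows because $\mathbb E\langle\mathbf 1\{U_{Q(i)}>c_1/2\}\rangle\to0$ by (i). □

We now construct the two examples. Put $\xi_0=1/\gamma_0$. Let $Z_0$ have a distribution $F_0$ with an even, positive, smooth density $f_0$, such that
$$\bar F_0(1/2)=1/4,\qquad\bar F_0(z)=z^{-\xi_0}/8\quad\text{for }z\ge1.$$
For large $D$, it satisfies **(H.3)** and **(H.4)** for every $r$. Let $\iota\in(0,1]$ be a constant to be chosen later, and put
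$$\varepsilon=\varepsilon_n(\gamma_0),\qquad\delta=\iota\varepsilon,\qquad\xi_1=1/\gamma_1=\xi_0-\delta,\qquad u=\varepsilon^{-\gamma_0/r}.$$
The constants in the next two propositions do not depend on $\iota$.

Tilting a Pareto tail beyond a threshold is the usual device in iid lower bounds [11, 6]. We have to produce the tilt with peaks. The first construction is a thresholded, multiplicative form of the self-decomposability of the exponential distribution, see [9].

**Proposition A.3.** *There are a symmetric distribution $F_1$ and a random variable $B\in\{1\}\cup[u,\infty)$, independent of $Z_0$, with the following properties.*

*(i) $\bar F_1(u)=\bar F_0(u)(1+O(\delta))$, and $\bar F_1(z)=\bar F_1(u)(z/u)^{-\xi_1}$ for $z\ge u$. After rescaling by its interquartile range $\varsigma=1+O(\delta)$, $F_1$ satisfies* **(H.3)** *and* **(H.4)** *with index $\gamma_1$, for $D\ge D_0$.*

*(ii) $\mathbb E|B-1|^p\le C\iota\eta_n$.*

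*(iii) The laws of $n$-samples from $F_1$ and from $BZ_0$ are within $C\iota$ in total variation.*

*Proof.* For $v\ge1$, define
$$k_v(z)=\delta\int_v^\infty f_0(z/\beta)(\beta/v)^\delta\beta^{-\xi_0-2}\,d\beta,\qquad\text{so that}\quad\int k_v=\delta v^{-\xi_0}/\xi_1.$$
If $|z|\ge v$, split the integral at $|z|$. On $[v,|z|]$ use $f_0(z/\beta)=\beta^{\xi_0+1}f_0(z)$, and on the remainder substitute $w=|z|/\beta$. This gives the exact identity
$$f_0(z)+k_v(z)=(1+\delta A)(|z|/v)^\delta f_0(z),\qquad A=\frac8{\xi_0}\int_0^1f_0(w)w^{\xi_1}dw.\tag{A.7}$$
If $|z|<v$, then
$$k_v(z)\le C\delta v^{-\xi_0-1}\le C\delta f_0(z).\tag{A.8}$$
By (A.7), $k_v/f_0\le C\delta(1+\log(|z|/v))(|z|/v)^\delta$ for $|z|\ge v$. Together with the first bound in (A.8), this yields
$$\int k_v^2/f_0\le C\delta^2v^{-\xi_0}.\tag{A.9}$$

(i) Let $F_1$ have density proportional to $h_1=f_0+k_u$. This density is $f_0(1+O(\delta))$ on $[-u,u]$, and it is exactly Pareto outside by (A.7). Hence $\bar F_1(z)=c_*z^{-\xi_1}$ for $z\ge u$, with $c_*=u^{-\delta}(1+O(\delta))/8\to1/8$. For $1\le z\le u$,
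$$|\bar F_1(z)-c_*z^{-\xi_1}|\le C\delta z^{-\xi_0}\big(1+\log(u/z)\big)\le C\delta z^{-\xi_0}(u/z)^{r\xi_0}\le Cz^{-(1+r)\xi_1},\tag{A.10}$$
because $\delta u^{r\xi_0}=\iota$. The assertions of (i) follow.

(ii) Let $u'=(n\varepsilon^2)^{\gamma_0}\ge u$. By Lemma A.1(i), $(u'/u)^\delta\le2$. Let the law of $B$ be proportional to the sum of the unit mass at $1$ and the measure $\delta(\beta/u)^\delta\beta^{-\xi_0-1}d\beta$ on $[u,u']$. Substituting $t=\beta^{-\xi_0}$ and using (2.4),
$$\mathbb E|B-1|^p\le2\delta\int_u^{u'}\beta^{p-\xi_0-1}d\beta=2\gamma_0\iota\eta_n.$$

(iii) The density of $BZ_0$ is proportional to $h_2=h_1-(u'/u)^\delta k_{u'}\ge f_0$. By (A.9),
$$\|\sqrt{h_1}-\sqrt{h_2}\|_2^2\le C\delta^2(u')^{-\xi_0}=C\iota^2/n.$$
Both square roots have norm at least one. Normalizing them is the projection on the unit ball of $L^2$, which does not increase their distance. The total variation distance of the $n$-fold products is at most $\sqrt n$ times this distance. □

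For peaks in $a$, the identity (A.7) is replaced by an approximate deconvolution.

**Proposition A.4.** *Suppose that $\gamma_0p<1$ and that (2.5) fails at $\gamma_0$. There are a distribution $F_2$ satisfying* **(H.3)** *and* **(H.4)** *with index $\gamma_1$ for $D\ge D_0$, and probability measures $G_\pm$, such that*
$$\int|z|^pG_\pm(dz)\le C\iota\eta_n,\qquad\|F_0*G_+-F_2*G_-\|_{\mathrm{TV}}\le n^{-2}.$$

*Proof.* Let $\chi:\mathbb R\to[0,1]$ be smooth, zero on $(-\infty,1]$ and one on $[2,\infty)$. Set $\bar F_2=\bar F_0$ on $(-\infty,u]$ and
$$\bar F_2(z)=\bar F_0(z)\big\{1+\chi(z/u)((z/u)^\delta-1)\big\},\qquad z>u.$$
Its density $f_2$ is $f_0(1+O(\delta))$ on $[u,2u]$ and is Pareto beyond $2u$. The quartiles are unchanged, and **(H.4)** follows as in (A.10). The function $\varphi=f_2-f_0$ has integral zero and satisfies, for every $k\ge0$,
$$|\varphi^{(k)}(z)|\le C_k\delta z^{-\xi_0-1-k}(z/u)^\delta\big(1+\log(z/u)\big)\mathbf 1\{z\ge u\}.$$

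We work in the convolution Banach algebra of signed measures with norm
$$\|M\|_*=\int(1+|z|/u)^p\,|M|(dz).$$
Its unit $I$ is the point mass at zero. Since $p<\xi_0$, we have $\|F_0\|_*\le C$ and $\|\varphi\|_*\le C\delta u^{-\xi_0}$. For an integer $k$, put $H=\sum_{j=0}^{k-1}(I-F_0)^{*j}*\varphi$. The sum telescopes to give
$$F_0*(I+H)=F_2-(I-F_0)^{*k}*\varphi.\tag{A.11}$$
Now $\|(I-F_0)*\psi\|_1\le\mathbb E|Z_0|\,\|\psi'\|_1$ for smooth $\psi$, and $\mathbb E|Z_0|<\infty$ because $\xi_0>1$. By iteration, the last term of (A.11) has $L^1$ norm at most $C_ku^{-k}$. Since $u\ge n^c$, we can fix $k$ so that this is at most $n^{-2}$.

We have $\|H\|_*\le C\delta u^{-\xi_0}\to0$ and $H(\mathbb R)=0$. The series $\Lambda=\log(I+H)$ therefore converges, with $\|\Lambda\|_*\le2\|H\|_*$ and $\Lambda(\mathbb R)=0$. Its positive and negative parts $\Lambda_\pm$ have the same mass $\ell$.

Let $G_\pm=e^{-\ell}\exp(\Lambda_\pm)$ be the associated compound Poisson distributions. Then $(I+H)*G_-=G_+$, and convolving (A.11) with $G_-$ proves the total variation bound. Finally, by (2.6),
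$$\int|z|^pG_\pm(dz)\le u^p\|\exp(\Lambda_\pm)-I\|_*\le C\delta u^{p-\xi_0}=C\iota\varepsilon^{1+(1-\gamma_0p)/r}\le C\iota\eta_n.\qquad\square$$

### A.3. Proofs of main results

*Proof of Theorem 4.1.* Since $(\Delta\wedge u)^\kappa\le1+u^\kappa\Delta^p$, (A.2) gives $R(u)\le u^{-\nu}+Cu^\xi\eta_n$. Proposition A.1 then yields $\mathbb E|\hat\gamma(n^\tau)-\gamma|\le Cn^{-c}$. With probability tending to one, $\check\gamma$ is therefore one of the at most five grid points within $1/\log n$ of $\gamma$. By a union bound, it suffices to treat each of them as a deterministic value of $\check\gamma$.

For such a value, $\check\varepsilon\asymp\varepsilon_n(\gamma)$, $u_j^{-\xi}\asymp t_j$ and $1\le u_j\le n^{\gamma_+}$. The range of the $t_j$ ensures that
$$u_j^{-\nu}+(u_j^\xi/n)^{1/2}\le C\check\varepsilon.\tag{A.12}$$
By Proposition A.1, it remains to bound the weighted average of the $R(u_j)$ by $C\check\varepsilon$. Let $c_2=\min\{1/(2\gamma_+),\,s/(2d\gamma_+^2)\}$.

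Suppose first that $\kappa\ge p+c_2$. The $u_j$ grow geometrically. Separating the terms $u_j\le\Delta$ from the terms $u_j>\Delta$ gives
$$\sum_jt_j^{1-\check\gamma p}R(u_j)\le C\Big\langle\sum_ju_j^{p-\kappa}(\Delta\wedge u_j)^\kappa\Big\rangle\le C\langle\Delta^p\rangle\le C\eta_n.$$
Comparison with the integral in (2.4) shows that $\sum_jt_j^{1-\check\gamma p}\ge c\eta_n/\check\varepsilon$. The required bound follows.

Suppose now that $\kappa<p+c_2$. Then $k=\kappa-c_2$ lies in $[1/(2\gamma_+),p)$. By Jensen's inequality and (A.2),
$$\langle(\Delta\wedge u_j)^\kappa\rangle\le u_j^{c_2}\langle\Delta^k\rangle\le Cn^{c_2\gamma_+-sk/d}\le C.$$
So $R(u_j)\le Cu_j^{-\nu}\le C\check\varepsilon$ for every $j$. □

*Proof of Theorem 4.2.* We use the method of two fuzzy hypotheses [14, Section 2.7.4]. A function within distance $\eta_n^{1/p}=n^{-s/d}$ of the constant $0$ or $1$, in the norm $\|\cdot\|_{n,p}$, belongs to $\mathcal B_n(s,p,L)$.

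(i) Under $\mathbb P_0$, take $a=0$ and $Z\sim F_0$, and let the $b(x_i)$ be iid copies of $B$. By Proposition A.3(ii) and Markov's inequality, the resulting triple lies in $\mathcal E_n$ with probability at least $1-C\iota$. Under $\mathbb P_1$, let the $Y_i$ be iid from $F_1$. This is a member of $\mathcal I_n$, with $b=\varsigma$.

By Proposition A.3(iii), every event $\mathcal A$ determined by the observations satisfies
$$\mathbb P_0(\mathcal A)+\mathbb P_1(\mathcal A^c)\ge1-C\iota.\tag{A.13}$$
Take $\mathcal A=\{|\tilde\gamma-\gamma_1|<(\gamma_1-\gamma_0)/2\}$, and discard the prior mass outside $\mathcal E_n$. The supremum over $\mathcal I_n\cup\mathcal E_n$ of $\mathbb P(|\tilde\gamma-\gamma|\ge(\gamma_1-\gamma_0)/2)$ is then at least $(1-C\iota)/2$. This exceeds $1/3$ for small $\iota$, and $\gamma_1-\gamma_0\ge\gamma_0^2\iota\varepsilon$.

(ii) Take $b=1$. Under $\mathbb P_0$, let $Z\sim F_0$ and draw the $a(x_i)$ independently from $G_+$. Under $\mathbb P_1$, let $Z\sim F_2$ and draw them from $G_-$. By Proposition A.4, each prior gives mass at least $1-C\iota$ to $\mathcal H_n$, and the two laws of the sample are within $1/n$ in total variation. Conclude as in (i). □

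*Proof of Corollary 4.1.* For $\gamma_0p<1$, the exponent of the rate at $\gamma_0$ is
$$\min\Big\{\frac r{1+2r},\ \frac{spr}{d(1+r-\gamma_0p)}\Big\}.$$
Since (2.5) fails, the second term is strictly the smaller. The minimum therefore increases strictly if $s$ is replaced by $s'$, or $r$ by $r'$. Moreover, $\mathcal I_n\subset\mathcal M_n^{(1)}$ and $\mathcal E_n\subset\mathcal M_n^{(2)}$. The result follows from Theorem 4.2(i) and Lemma A.1(ii). □

*Proof of Theorem 4.3(i).* As in the proof of Theorem 4.1, we may treat $\check\gamma$, and hence $y=u_0$, as deterministic. Given the responses at the guards, the events $\{\hat Z_i>y\}$, $i\in I_n$, are independent with probabilities
$$\pi_i=\bar F_Z\big((y\hat b_n(x_i)+\hat a_n(x_i)-a_i)/b_i\big).$$
We claim that, in retained windows,
$$|y^\xi\pi_i-c_Z|\le Cy^{-\nu}+C(g_i\wedge y)^\xi(1\wedge\mathrm{err}_i).\tag{A.14}$$

If $\mathrm{err}_i\le1/(2L)$, the argument of $\bar F_Z$ is $y(1+\vartheta)$ with $|\vartheta|\le L\,\mathrm{err}_i$. Then (A.14) follows from **(H.4)** and $g_i\ge1/L$. Otherwise, it suffices to show that $y^\xi\pi_i\le C(g_i\wedge y)^\xi$. This is clear if $g_i>y/(4L)$. If $g_i\le y/(4L)$, the argument of $\bar F_Z$ is at least $(y/L-T'-g_i)/b_i\ge y/(2Lg_i)$, and **(H.4)** applies again.

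Now use Proposition A.2(i) and (iii), the Cauchy–Schwarz inequality, Lemma A.3(i) and (A.5):
$$\begin{aligned}\mathbb E\langle W'|y^\xi\pi-c_Z|\rangle&\le Cy^{-\nu}+C\big\langle w^{1/2}(g\wedge y)^\xi\{1\wedge(e+\bar e_{Q(i)}+\zeta_n)\}\big\rangle\\&\le Cy^{-\nu}+C\zeta_n+C\langle(\Delta\wedge y)^\xi\mathbf 1\{\Delta>1\}\rangle\\&\le C\big\{\check\varepsilon+\zeta_n+\eta_ny^{(\xi-p)_+}\big\}.\end{aligned}$$
If $\check\gamma p\ge1$, the last term is $O(\eta_n)=O(\zeta_n)$. If $\check\gamma p<1$, by (2.4) it is of order
$$\eta_nt_0^{\check\gamma p-1}=\check\varepsilon\int_{1/(n\check\varepsilon^2)}^{t_0}(t/t_0)^{1-\check\gamma p}\,\frac{dt}t\le\check\varepsilon\log n.$$
By Proposition A.2(iv) and (A.12), the conditional variance of $y^\xi\hat\pi_n$ is $O_{\mathbb P}(y^\xi/n)=O_{\mathbb P}(\check\varepsilon^2)$. Since $\log n=O(\log(1/\alpha_n))$, we obtain $y^\xi\hat\pi_n/c_Z=1+O_{\mathbb P}(v_n(\gamma))$.

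Assumption **(H.4)** gives $q_Z(\alpha)=(c_Z/\alpha)^\gamma(1+O(\alpha^r))$. Hence, by Theorem 4.1,
$$\log\frac{\hat q_{n,Z}(\alpha_n)}{q_Z(\alpha_n)}=\gamma\log\frac{y^\xi\hat\pi_n}{c_Z}+(\hat\gamma_n-\gamma)\log\frac{\hat\pi_n}{\alpha_n}+O(\alpha_n^r)=O_{\mathbb P}(v_n(\gamma)).\tag{A.15}$$

By (A.5), Proposition A.2(i) and Markov's inequality, with probability at least $1-C/M$ more than half of the design points satisfy
$$g_i+\bar b_{Q(i)}\le C\qquad\text{and}\qquad e_i+E_{Q(i)}\le M\zeta_n.$$
At these points, for large $n$, Proposition A.2(ii) gives $\mathrm{err}_i\le CM\zeta_n$, and $q_Y(\alpha_n\mid x_i)\ge b_iq_Z(\alpha_n)/2$. Combining this with (A.15) proves (i). □

*Proof of Theorem 4.3(ii).* It suffices to prove the bound for each of the two terms of $v_n(\gamma_0)$.

For the term $\varepsilon\log(1/\alpha_n)$, use $\mathbb P_0$ and $\mathbb P_1$ from the proof of Theorem 4.2(i). Let $q_0,q_1$ be the quantiles of level $\alpha_n$ of $F_0,F_1$. Since $\bar F_0(u)\ge n^{-1/(1+2r)}/8$ and $n\alpha_n=O(1)$, Proposition A.3(i) gives
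$$\log(q_1/q_0)=(\gamma_1-\gamma_0)\log(\bar F_0(u)/\alpha_n)+O(\delta)\asymp\delta\log(1/\alpha_n)\to0.$$
Put $x=(q_1/q_0-1)/4$. Let $\mathcal A$ be the event that $|\tilde q(x_i)/q_1-1|<x$ at more than $n/2$ design points.

Under $\mathbb P_1$, the loss is at least $x$ on $\mathcal A^c$. Under $\mathbb P_0$, each conditional quantile either equals $q_0$ or is at least $uq_0$. In both cases, every point counted by $\mathcal A$ has relative error at least $x$, so the loss is at least $x$ on $\mathcal A$. The bound follows from (A.13), as before.

For the term $\zeta_n$, let $\phi$ be a smooth function with values in $[0,1]$, supported inside the unit cube. Let $\phi_Q$ be its rescaled copy on the window $Q$. By **(H.1)**, we can choose $\phi$ so that $\phi_Q=1$ at $9/10$ or more of the design points of each window. Take $a=0$, $Z\sim F_0$ and
$$b=1+\iota N_2^{-s}\sum_Q\vartheta_Q\phi_Q,$$
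where the $\vartheta_Q$ are independent and uniform on $\{1,\dots,10\}$. The Hölder seminorm of order $s$ of $b$ is at most $C\iota$. For small $\iota$, Taylor's formula thus gives **(H.2)**.

The scale family generated by $f_0$ has finite Fisher information, and $n_QN_2^{-2s}\le C$. So changing one $\vartheta_Q$ changes the law of the sample by at most $C\iota\le1/100$ in total variation.

Call a design point *accurate* if its relative error is below $c\iota\zeta_n$. For small $c$, at a point where $\phi_Q=1$, an estimate can be accurate for at most one of the ten values of $\vartheta_Q$. Such a point is therefore accurate with probability at most $1/10+1/100$. The expected proportion of accurate points is below $1/4$. By Markov's inequality, $\mathcal L_n(\tilde q)\ge c\iota\zeta_n$ with probability at least $1/2$ on average over the prior, and hence for some choice of the $\vartheta_Q$. □
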